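# Model Error and Minimax Regret in Probabilistic Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a Probabilistic Reward Machine (PRM) with $Q$ states can amplify an error in the transition model. We answer with a simulation lemma that has a converse for every pair of transition kernels. The largest error in the optimal value lies between $\Delta_Q/500$ and $4\Delta_{OQ}$, where $O$ is the number of observations and $\Delta_m$ is an explicit measure of model error. It follows that at horizon $H$, machines with $\sqrt H$ states are as sensitive as arbitrary non-Markovian rewards, up to an absolute constant. The order $\sqrt H$ cannot be reduced.

We then study learning in environments with $A$ actions, diameter $D$ and nonzero transition probabilities at least $\kappa$. We show that the minimax regret over $T$ steps is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{HOAT},\ H+\big(DO^3AQ^2/\kappa\big)^{1/3}T^{2/3}\Big\}\Big),$$
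except in one burn-in window, where the bounds differ by at most a further factor $1/\kappa$. At long horizons this improves on the rate $\sqrt{HOAT}$ of Lin and Zhang (2024), and it grows polynomially with the size of the machine. We also give matching bounds for reward-free exploration.

## 1 Introduction

A reward that depends on the history can be far more sensitive to the dynamics than a Markovian reward. Consider a robot on a slippery floor whose slip probability is misestimated by one percent. If the robot is paid for the time it spends near its dock, its value hardly changes. If it is paid when the number of slips in a long shift stays below a quota, its value can change completely. The second reward, however, needs memory to keep the tally.

Probabilistic Reward Machines (Dohmen et al., 2022) measure this memory by a number of states $Q$. Lin and Zhang (2024) proved a regret bound for known PRMs whose leading term is $\sqrt{HOAT}$. They also proved a simulation lemma for arbitrary non-Markovian rewards. The first result depends on $Q$ only logarithmically, and the second does not depend on it at all. This leaves open a question that lies between the two: how much model error can a machine of a given size expose, and how large must it be to expose as much as any non-Markovian reward?

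In this paper we answer this question and derive its consequences for learning.

- **Sensitivity.** We bound the value error of $Q$-state machines from above and below, for any two kernels (Theorem 3). In particular, a relative error $\delta$ in the kernel costs at most a fraction $8\delta\min\{OQ,\sqrt H\}$ of the largest return.
- **Regret.** We find the minimax regret as a function of the machine size, the diameter and the smallest transition probability (Theorems 1 and 2). At long horizons it has a regime of order $H+(QT)^{2/3}$.
- **Reward-free exploration.** A number of steps that is quadratic in $Q$ and independent of $H$ suffices to plan for all $Q$-state machines. As many steps are needed for a single known machine (Theorem 4).

## 2 Related Work

**Reward machines.** Toro Icarte et al. (2018) introduced deterministic reward machines. Bourel et al. (2023, 2024) bound the average-reward regret through diameters of the cross-product MDP, which they assume to be communicating. Our $D$ is the diameter of the environment alone, so the machine may have terminal states. Trapasso et al. (2025) give discounted PAC bounds that are polynomial in the effective horizon. In the episodic setting, Lin and Zhang (2024) obtain regret $\widetilde O(\sqrt{HOAT}+H^2O^2A^{3/2}+H\sqrt T)$. The exponent $2/3$ in our bounds is familiar from partial monitoring (Cesa-Bianchi et al., 2006) and has the same cause: information must be paid for.

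**Simulation lemmas.** The Markovian lemma is due to Kearns and Singh (2002), and Lobel and Parr (2024) give a worst-case tight form. Horizon-free bounds under relative perturbations are known for discounted values (Solan, 2003) and for stationary policies (Zhang et al., 2022).

The closest tool to ours is the total-deviation bound of Zhou et al. (2026). They use the monotonicity of optimal values in the remaining horizon to bound the expected absolute fluctuations of the value by twice the number of states. Inequality (4) below is their argument, run under a kernel other than the one used for planning. The measure $\Delta_m$, the converse and the minimax rates are, to our knowledge, new.

**Finite-memory testing.** Hellman and Cover (1970) showed that an automaton with unlimited samples needs on the order of $1/\delta$ states to detect a coin bias $\delta$, and that a random walk on a line suffices. See also Aaronson and Drucker (2011) and the survey of Berg et al. (2024). Our lower bounds use such walks. Theorem 3 can be read as a finite-horizon counterpart of their result for controlled Markov chains.

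**Reward-free exploration.** Jin et al. (2020) introduced this problem. For Markovian rewards of total at most one, Zhang et al. (2020) need $\widetilde O(O^2A/\epsilon^2)$ episodes. For non-Markovian rewards of the same size, Lin and Zhang (2024) have leading term $\widetilde O(O^5A^3H^2/\epsilon^2)$. Chen et al. (2022) estimate trajectory distributions under all policies in general model classes. None of these guarantees depends on the memory of the reward.

## 3 Problem Formulation

**Labeled MDPs with Probabilistic Reward Machines.** We use the model of Lin and Zhang (2024). The environment has $O$ observations, $A$ actions and a kernel $p$. We write $z=(o,a)$, $p_z=p(\cdot\mid z)$ and $p_zf=\sum_{o'}p(o'\mid z)f(o')$.

We fold the labeling function into the machine. A PRM with $Q$ states reads a transition $(z,o')$ in state $q$, moves to $q'\sim\tau(\cdot\mid q,z,o')$ and pays $\nu(q,z,o',q')\in[0,1]$. Neither $p$ nor the machine depends on the step. The agent knows the machine and sees the joint state $s_h=(q_h,o_h)$. Let $G\le H$ be the largest total that the machine can pay in $H$ transitions, from any state and on any inputs.

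Policies may be randomized and history-dependent. For a given initial state, $J(\pi)$ is the expected return of $\pi$, and $\mu^\pi(z)$ is the expected number of times it plays $z$. Thus $\sum_z\mu^\pi(z)=H$. For a function $V$ of the joint state and for $s=(q,o)$, put
$$W[V](s,a,o')=\sum_{q'}\tau(q'\mid q,z,o')\big(\nu(q,z,o',q')+V(q',o')\big).$$
The optimal values satisfy $V^*_{H+1}=0$ and $V_h^*(s)=\max_a p_zW[V^*_{h+1}](s,a,\cdot)$. Hats mark the same quantities for a second kernel $\hat p$, and $\hat\pi$ denotes any policy that is greedy for $\hat V^*$.

A non-Markovian reward is a function $F$ of $(o_1,a_1,\dots,o_{H+1})$ with values in $[0,1]$. It is computed by a deterministic machine with $G\le1$ that stores the history and pays once.

**Regret.** The learner plays $K$ episodes, with initial states drawn from a fixed distribution, and $T=KH$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

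**Definition 1.** Let $D\ge1$. An environment is *$(D,\kappa)$-regular* if every nonzero entry of $p$ is at least $\kappa$, and every observation can be reached from every other in at most $D$ expected steps. We put
$$\Lambda=DO^2Q^2/\kappa .$$

Every fixed communicating environment is regular for some $D$ and $\kappa$, including the RiverSwim and Warehouse benchmarks of Lin and Zhang. Regularity is used only in the learning results. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 4 Learning Algorithms and Results

Our first algorithm learns every transition probability to a small relative error and then commits to the greedy policy. Its exploration follows the known-state scheme of Kearns and Singh (2002) and Brafman and Tennenholtz (2002). The new point is that the accuracy $\delta$ does not depend on $H$.

> **Algorithm 1** (`ETC-PRM`). Input: $D,\kappa,Q$, an accuracy $\epsilon\in(0,1]$ and a confidence $\rho$.
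>
> 1. Set $\delta=\epsilon/(64OQ)$, $\iota'=\ln(4O^2A/\rho)$, $n=\lceil3\iota'/(\kappa\delta^2)\rceil$ and $\ell=\lceil2D\rceil$.
> 2. Cut each episode into $\lfloor H/\ell\rfloor$ blocks of $\ell$ steps, ignoring leftover steps.
> 3. In each of the first $8OAn$ blocks:
>    - Call $z$ *known* if it has $n$ samples. For known $z$, let $\hat p_z$ be the empirical distribution of its first $n$ samples. The other rows are arbitrary.
>    - Use value iteration on $\hat p$ to maximize the probability of playing an unknown pair in this block, and execute the greedy policy.
> 4. Form $\hat p$ once more in the same way. In all later episodes, play the greedy policy $\hat\pi$ for the given machine.

When there are many episodes, optimism is better. Our second algorithm combines the function $W$ of Lin and Zhang with the monotone bonus of Zhang et al. (2021). We include its analysis because the terms $H\sqrt T$ and $H^2O^2A^{3/2}$ in the earlier bound dominate at long horizons. Let $\iota=\ln(6O^2AQT^3)$.

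> **Algorithm 2** (`MVP-PRM`). Divide all rewards by $H$. Before each episode, let $n_z$ and $\hat p_z$ be the current counts and empirical distributions, and set $\bar V_{H+1}=0$. For $h=H,\dots,1$, with $\bar W=W[\bar V_{h+1}](s,a,\cdot)$, set
> $$\bar V_h(s)=\max_a\min\Big\{\tfrac{H-h+1}{H},\ \hat p_z\bar W+\max\Big(4\sqrt{\mathrm{Var}_{\hat p_z}(\bar W)\,\iota/n_z},\ 16\iota/n_z\Big)\Big\}.$$
> The bonus is infinite if $n_z=0$. Play the maximizing actions.

**Theorem 1 (Regret upper bounds).**

(a) In a $(D,\kappa)$-regular environment with $H\ge3D$, Algorithm 1 with $\rho=1/T$ and $\epsilon=\min\{1,(\Lambda OA\iota/T)^{1/3}\}$ satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le H+C(\Lambda OA\iota)^{1/3}T^{2/3}.$$

(b) If every row of $p$ has at most $\Gamma$ nonzero entries, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le C\big(\iota\sqrt{HOAT}+\iota^2HOA\Gamma\big).$$

**Theorem 2 (Regret lower bound).** Let $A\ge2$, $Q\ge3$, $\kappa\le1/8$, $H\ge C$, $O\ge C\log(2D)$ and $D\ge C\log(2O)$. For every $K$ and every learner, there are a $(D,\kappa)$-regular environment with at most $O$ observations and $A$ actions, and a deterministic machine with at most $Q$ states, on which
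$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{c}{\log D}\min\Big\{T,\ \sqrt{HOAT},\ H+(\Lambda OA)^{1/3}T^{2/3}\Big\}.$$

The proofs are in Appendices C and D. In a regular environment we may take $\Gamma=\min\{O,1/\kappa\}$. The third term in Theorem 2 can be the smallest only if $H\ge\Lambda$, and then Theorem 1(a) applies. The two theorems therefore match up to logarithms, unless the middle term is the smallest and $OA<K<OA\Gamma^2$. In that window they differ by at most a further factor $\Gamma$. For constant $\kappa$ they match for all $K$.

If $H\gg\Lambda$, the rate is below $\sqrt{HOAT}$ until $K$ reaches order $OA(H/\Lambda)^2$. For example, fix $O,A,D,\kappa$ and take $K=H$. The minimax regret is then $\widetilde\Theta(\min\{Q^{2/3}H^{4/3},H^{3/2}\})$, whereas $\sqrt{HOAT}$ has order $H^{3/2}$ for every $Q$.

## 5 Reward Machines and Non-Markovian Rewards

We now compare machines of a given size with general non-Markovian rewards. Fix any two kernels $p$ and $\hat p$, with no regularity assumption.

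**Definition 2.** Let $\mathrm{err}_Q$ be the supremum of $|V_1^*(s)-\hat V_1^*(s)|$ over all PRMs with at most $Q$ states and $G\le1$, and over all $s$. Let $\mathrm{err}_\infty$ be the supremum of $|J(\pi)-\hat J(\pi)|$ over all non-Markovian rewards, policies and initial observations.

Thus $\mathrm{err}_\infty$ is the largest total variation distance between the trajectory distributions of the two models.

**Definition 3.** Put $\omega(o'\mid z)=|p(o'\mid z)-\hat p(o'\mid z)|$ and $\langle u,f\rangle_\pi=\sum_{z,o'}\mu^\pi(z)u(o'\mid z)f(z,o')$, where $\mu^\pi$ is computed under $p$. For $m\in(0,\infty]$, let
$$\Delta_m(\pi)=\max\big\{\langle\omega,f\rangle_\pi:\ 0\le f\le1,\ \ \langle p,f^2\rangle_\pi\le1,\ \ \langle p,f\rangle_\pi\le m\big\}.$$
Let $\Delta_m=\min\{1,\sup\Delta_m(\pi)\}$, with the supremum over policies and initial observations.

Each of the three constraints gives an upper bound:
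$$\Delta_m(\pi)\le\min\Big\{\langle\omega,1\rangle_\pi,\ \ \sqrt{\langle\omega^2/p,1\rangle_\pi},\ \ m\max(\omega/p)\Big\}.\tag{1}$$
The first is the quantity in the simulation lemma of Lin and Zhang. The second is the usual $\chi^2$ bound. Only the third reflects the memory of the reward.

**Theorem 3 (Sensitivity of $Q$-state machines).** For all $p,\hat p,H$ and all $Q\ge3$,
$$\frac{\Delta_Q}{500}\le\mathrm{err}_Q\le4\Delta_{OQ},\qquad\frac{\Delta_\infty}{500}\le\mathrm{err}_\infty\le4\Delta_\infty,$$
and
$$\mathrm{err}_Q\le\mathrm{err}_\infty\le2000\max\{1,\sqrt H/Q\}\,\mathrm{err}_Q .$$
The factor $\max\{1,\sqrt H/Q\}$ is optimal up to a constant, already for $O=2$.

So a model that predicts the optimal values of all machines with about $\sqrt H$ states also predicts the value of every policy under every non-Markovian reward. The lower bounds come from a machine that keeps a randomly rounded running score. The upper bounds come from the following lemma. Both proofs are in Appendix A.

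**Lemma 1 (Simulation lemma for PRMs).** For any $p,\hat p$, any PRM with $Q$ states, any initial state and any policy $\pi$,
$$|J(\hat\pi)-\hat J(\hat\pi)|\le4G\Delta_{OQ}(\hat\pi),\qquad J(\pi)-\hat J(\hat\pi)\le4G\Delta_{OQ}(\pi).$$
In particular, if $\omega\le\delta p$ entrywise, then (1) gives
$$J(\pi^*)-J(\hat\pi)\le8G\delta\min\{OQ,\sqrt H\}.\tag{2}$$

### 5.1 Exploration stage

The exploration in Algorithm 1 uses only the number $Q$, and not the machine itself. Reaching an unknown pair is a task for a two-state machine, so Lemma 1 also controls this stage.

**Lemma 2.** In a $(D,\kappa)$-regular environment with $H\ge3D$, step 3 of Algorithm 1 lasts at most $1+48DOAn/H$ episodes. With probability at least $1-\rho$, it ends with $\omega\le\delta p$ entrywise.

The proof is in Appendix B.

### 5.2 Planning stage

**Theorem 4 (Reward-free exploration).**

(a) In a $(D,\kappa)$-regular environment with $H\ge3D$, Algorithm 1 explores for at most
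$$1+C\,\frac{DO^3AQ^2\iota'}{\kappa H\epsilon^2}$$
episodes. With probability at least $1-\rho$, the greedy policy for $\hat p$ is $\epsilon G$-optimal simultaneously for all PRMs with at most $Q$ states, all planning horizons and all initial states.

(b) Under the assumptions of Theorem 2, let $H\ge\Lambda$ and $\epsilon\le c$. Suppose a learner uses $K$ episodes and returns a policy with expected suboptimality at most $\epsilon H$ in every such environment. Then
$$K\ge c\,\frac{DO^3AQ^2}{\kappa H\epsilon^2\log^3D},$$
even if it only has to serve one deterministic machine, known in advance.

Part (a) is Lemma 2 combined with (2). Part (b) is proved in Appendix D. It also shows that $OQ$ cannot be replaced by $Q$ in Lemma 1, since that would reduce the bound in (a) by a factor $O^2$. The reason is that a machine can use the observation as additional memory.

Greedy planning matters here, and an approximate planner cannot be substituted for it. Let the observations be coin flips, fair under $\hat p$ and with heads probability $(1+\delta)/2$ under $p$, where $\delta=H^{-1/4}$. Let a one-state machine pay $1/H$ for action 1 and nothing for action 0. Consider the policy that plays 1 for $H/2$ steps and continues to do so only if the frequency of heads is within $\delta/4$ of $1/2$. As $H$ grows, this policy becomes optimal in $\hat p$ but loses about $1/2$ in $p$, although $\Delta_{OQ}\to0$.

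## 6 Conclusion

We characterized the model error that a reward machine of a given size can expose, and showed that about $\sqrt H$ states expose as much as any non-Markovian reward. The characterization gives minimax rates for regret and for reward-free exploration that depend polynomially on the machine size. Three questions remain open: closing the window $OA<K<OA\Gamma^2$, adapting to unknown $D$ and $\kappa$, and locating $\mathrm{err}_Q$ between $\Delta_Q$ and $\Delta_{OQ}$ for a given pair of kernels.

## References

- S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. arXiv:1101.5355, 2011.
- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.
- H. Bourel, A. Jonsson, O.-A. Maillard and M. S. Talebi. Exploration in reward machines with low regret. AISTATS, 2023.
- H. Bourel, A. Jonsson, O.-A. Maillard, C. Ma and M. S. Talebi. Provably efficient exploration in reward machines with low regret. arXiv:2412.19194, 2024.
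- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. Mathematics of Operations Research, 2006.
- F. Chen, S. Mei and Y. Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.
- T. Dohmen, N. Topper, G. Atia, A. Beckus, A. Trivedi and A. Velasquez. Inferring probabilistic reward machines from non-Markovian reward signals for reinforcement learning. ICAPS, 2022.
- M. Hellman and T. Cover. Learning with finite memory. Annals of Mathematical Statistics, 1970.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- X. Lin and X. Zhang. Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381, 2024.
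- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. RLC, 2024.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- E. Solan. Continuity of the value of competitive Markov decision processes. Journal of Theoretical Probability, 2003.
- R. Toro Icarte, T. Klassen, R. Valenzano and S. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. ICML, 2018.
- A. Trapasso, L. Iocchi and F. Patrizi. Model-based reinforcement learning in discrete-action non-Markovian reward decision processes. arXiv:2512.14617, 2025.
- Z. Zhang, S. S. Du and X. Ji. Nearly minimax optimal reward-free reinforcement learning. arXiv:2010.05901, 2020.
- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
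- Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
- R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A. Proof of the Simulation Bounds

We write $r_h$ for the reward at step $h$, and $\mathbb E_h$ for the expectation given the history up to and including $a_h$.

### A.1 Proof of Lemma 1

Assume $G>0$ and write $V_h=\hat V_h^*$. Rewards are nonnegative and the model does not depend on the step, so
$$0=V_{H+1}\le V_H\le\dots\le V_1\le G.$$
Run a policy $\pi$ under $p$, and define
$$Y_h=\sum_{t<h}r_t+V_h(s_h),\qquad\xi_h=Y_{h+1}-Y_h,\qquad f_h(o')=W[V_{h+1}](s_h,a_h,o')-V_h(s_h).$$
By the definition of $G$, we have $Y_h\in[0,G]$ and $|f_h|\le G$. Also $f_h(o_{h+1})=\mathbb E_h[\xi_h\mid o_{h+1}]$.

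Put $e_h=(p_{z_h}-\hat p_{z_h})f_h$ and $g_h=-\hat p_{z_h}f_h\ge0$, and let $\bar e=\mathbb E\sum_h|e_h|$. Then $\mathbb E_h\xi_h=e_h-g_h$, so
$$J(\pi)-\hat J(\hat\pi)=\mathbb E\sum_h(e_h-g_h).$$
For the first claim we take $\pi=\hat\pi$, which gives $g_h=0$. For the second we may assume $J(\pi)\ge\hat J(\hat\pi)$, which gives $\mathbb E\sum_hg_h\le\bar e$. In both cases the quantity to be bounded is at most $\bar e$, and
$$\mathbb E\sum_h|\mathbb E_h\xi_h|\le2\bar e.\tag{3}$$
Let $U=2G+2\bar e$.

*First moments.* Fix a joint state $s$ and let $X_h=V_h(s_h)-V_h(s)$. Then
$$X_{h+1}=X_h+\xi_h-r_h+\big(V_h(s)-V_{h+1}(s)\big).$$
If $s_h=s$, then $X_h=0$. Using Jensen's inequality when $s_h\ne s$, we get
$$\mathbb E_h|X_h+\xi_h|\ge|X_h|-|\mathbb E_h\xi_h|+\mathbb 1\{s_h=s\}\,\mathbb E_h|\xi_h|.$$
The rewards sum to at most $G$, and so do the nonnegative numbers $V_h(s)-V_{h+1}(s)$. Summing over $h$ and using $X_{H+1}=0$ and (3) gives $\mathbb E\sum_h\mathbb 1\{s_h=s\}|\xi_h|\le U$. Summing over $s$ gives
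$$\mathbb E\sum_h|\xi_h|\le OQ\,U.\tag{4}$$

*Second moments.* Telescoping $(Y_h-G/2)^2$ and using (3) gives
$$\mathbb E\sum_h\xi_h^2\le G^2/4+2G\bar e\le U^2.\tag{5}$$

*Conclusion.* Define
$$f(z,o')=\frac{\mathbb E\sum_h\mathbb 1\{z_h=z\}\,|f_h(o')|}{U\mu^\pi(z)},$$
with $f=0$ where $\mu^\pi(z)=0$. Then $0\le f\le1$. By Jensen's inequality, (4) and (5) give $\langle p,f\rangle_\pi\le OQ$ and $\langle p,f^2\rangle_\pi\le1$. Hence
$$\bar e\le U\langle\omega,f\rangle_\pi\le2(G+\bar e)\Delta_{OQ}(\pi).$$
If $\Delta_{OQ}(\pi)\le1/4$, this gives $\bar e\le4G\Delta_{OQ}(\pi)$. Otherwise the claims hold because all returns lie in $[0,G]$. ∎

### A.2 Proof of Theorem 3

**Upper bounds.** Lemma 1 bounds $J(\pi^*)-\hat J(\hat\pi)$. It also bounds the opposite difference, because $\hat J(\hat\pi)-J(\pi^*)\le\hat J(\hat\pi)-J(\hat\pi)$. Together with $\mathrm{err}_Q\le1$, this gives $\mathrm{err}_Q\le4\Delta_{OQ}$.

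For $\mathrm{err}_\infty$ it suffices to consider deterministic $\pi$. Multiply $F$ by the indicator that all actions agree with $\pi$. This preserves both values of $\pi$ and makes $\pi$ optimal in both models. The new reward is computed by a machine, so $\mathrm{err}_\infty\le\sup_Q\mathrm{err}_Q\le4\Delta_\infty$.

Conversely, fixing the random seeds of a PRM and of a policy leaves a non-Markovian reward and a deterministic policy. Hence $\mathrm{err}_Q\le\mathrm{err}_\infty$.

**Lower bound: the scores.** Let $0<\eta<\Delta_Q$. By scaling, there are a policy $\pi$, an initial observation and a function $f$ feasible for $m=Q$ with $\langle\omega,f\rangle_\pi=\eta$. Write $f_z=f(z,\cdot)$ and
$$\eta_z=\sum_{o'}\omega(o'\mid z)f_z(o'),\qquad v_z=p_zf_z^2+p_zf_z/Q.$$
Then $\sum_z\mu^\pi(z)v_z\le2$. Replace $f_z$ by zero in every row with $\eta_z<\eta v_z/4$. Afterwards
$$\sum_z\mu^\pi(z)\eta_z\ge\eta/2,\qquad v_z\le4\eta_z/\eta\quad\text{for all }z.\tag{6}$$

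Let $\phi_z=f_z\,\mathrm{sign}(p_z-\hat p_z)$ and $t_z=(\phi_z-\hat p_z\phi_z)/2$. Then $|t_z|\le1$, $\hat p_zt_z=0$ and $p_zt_z=\eta_z/2$. Since $2t_z=\phi_z-p_z\phi_z+\eta_z$ and $\eta_z\le2$,
$$p_z|t_z|\le p_zf_z+\eta_z/2,\qquad p_zt_z^2\le p_zf_z^2/4+\eta_z/2.\tag{7}$$

**The machine.** Let $b=\lfloor(Q+1)/4\rfloor$, so that $b\ge Q/6$. The states are the $4b-1\le Q$ multiples of $1/b$ in $(-2,2)$, and the machine starts at $X_1=0$.

If $|X_h|\ge1$, the machine is frozen and stays where it is. Otherwise it adds $Z_h$, obtained by rounding $t=t_{z_h}(o_{h+1})$ at random to an adjacent multiple of $1/b$, with mean $t$. Then $|Z_h|\le1$, and the second moment of the rounded value is at most $t^2+|t|/b$. The reward at step $h$ is $(2+X_{h+1})/(4H)$, so $G\le1$.

Under $\hat p$, the process $X_h$ is a martingale for every policy. The optimal value is therefore exactly $1/2$.

Under $p$, an unfrozen step at $z$ increases $X$ by $\eta_z/2$ in expectation. By (6), (7) and $Q\ge3$, it increases $X^2$ in expectation by at most
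$$p_zt_z^2+\frac6Q\,p_z|t_z|+\eta_z\le6v_z+\frac52\eta_z\le\frac{27\eta_z}{\eta}.$$
Thus, for every policy, $\mathbb EX_h$ is nondecreasing and
$$\mathbb P(|X_h|\ge1)\le\mathbb EX_h^2\le54\,\mathbb EX_h/\eta.\tag{8}$$

**The policy.** Let $\ell=\lceil H/2\rceil$. Let $u$ be the maximum of $\mathbb E\sum_{h\le\ell}\eta_{z_h}$ under $p$, over all policies and initial observations. Splitting the episode of $\pi$ in two and using (6) gives $u\ge\eta/4$.

Run a maximizing policy from its initial observation, and let $\chi=\mathbb P(|X_{\ell+1}|\ge1)$. By the maximality of $u$, the part of the sum collected after freezing has expectation at most $\chi u$. Therefore
$$2\,\mathbb EX_{\ell+1}\ge(1-\chi)\eta/4.$$
With (8), this gives $\mathbb EX_{\ell+1}\ge\eta/62$. At least $H/2$ steps have $h\ge\ell$, so the value under $p$ is at least $1/2+\eta/496$. Hence $\mathrm{err}_Q\ge\Delta_Q/500$.

**Comparison and sharpness.** By the Cauchy–Schwarz inequality, $\langle p,f^2\rangle_\pi\le1$ implies $\langle p,f\rangle_\pi\le\sqrt H$. Scaling $f$ shows that
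$$\Delta_Q\ge\min\{1,Q/\sqrt H\}\,\Delta_\infty.$$
This gives the remaining inequalities.

For sharpness, let every row of $p$ be $(\frac12,\frac12)$ and every row of $\hat p$ be $(\frac{1+\delta}2,\frac{1-\delta}2)$, with $\delta=H^{-1/2}$. Then $\omega=\delta p$ and $\Delta_m=\min\{1,m/\sqrt H\}$. So $\mathrm{err}_\infty\ge1/500$, while $\mathrm{err}_Q\le8Q/\sqrt H$. ∎

## Appendix B. Proof of Lemma 2

An episode contains at least $H/(2\ell)\ge H/(6D)$ blocks, which gives the number of episodes.

Draw the successive outcomes of each pair in advance. Call a row *accurate* if its first $n$ outcomes give $|\hat p_z-p_z|\le\delta p_z$. By Lemma 6(a) and a union bound, all rows are accurate with probability at least $1-\rho/2$.

Consider a block at whose start some pair is unknown and all known rows are accurate. By Markov's inequality, some policy plays an unknown pair within $\ell$ steps with probability at least $1/2$. This objective is a two-state machine with $G=1$. Its values do not depend on the unknown rows of $\hat p$, so in the analysis we may set those rows equal to the true ones. By (2), the greedy policy succeeds with probability at least $1/2-16O\delta\ge1/4$.

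Declare every other block successful. Each block then succeeds with conditional probability at least $1/4$. By Lemma 6(b), at least $OAn$ of the $8OAn$ blocks succeed, except with probability $e^{-OAn/4}\le\rho/2$. If all rows are accurate, each success adds a sample to an unknown pair as long as one exists. Hence all pairs become known. ∎

## Appendix C. Proof of the Regret Upper Bounds

### C.1 Proof of Theorem 1(a)

If $\Lambda OA\iota\ge T$, the bound is trivial. Otherwise, by Theorem 4(a), exploration costs at most $H+C\Lambda OA\iota/\epsilon^2$. The later episodes cost at most $(\epsilon+\rho)T$ in expectation. Substituting $\epsilon$ and $\rho$ gives the claim. ∎

### C.2 Proof of Theorem 1(b)

We follow the method of Zhang et al. (2021), with rewards divided by $H$. Write $W^*=W[V^*_{h+1}](s,a,\cdot)$. Apply Lemma 6(c) and (d) to every $W^*$, and Lemma 6(c) to every entry of $p$, at all sample sizes up to $T$. These inequalities all hold with probability at least $1-1/T$. Condition on the past of an episode at whose start they hold.

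*Optimism.* The map
$$w\mapsto\hat p_zw+\max\Big(4\sqrt{\mathrm{Var}_{\hat p_z}(w)\,\iota/n_z},\ 16\iota/n_z\Big)$$
is nondecreasing on $[0,1]^O$. Indeed, where the first argument of the maximum is larger, the partial derivative in $w(o')$ is at least
$$\hat p_z(o')\Big(1-4\sqrt{\iota/\big(n_z\mathrm{Var}_{\hat p_z}(w)\big)}\Big)\ge0.$$
At $W^*$ the map is at least $p_zW^*$, by Lemma 6(d) if $n_z\ge2$ and trivially otherwise. Backward induction gives $\bar V_h\ge V_h^*$.

*One step.* For $w\in[0,1]^O$, the entrywise inequalities imply
$$|(\hat p_z-p_z)w|\le\sqrt{2\Gamma\,\mathrm{Var}_{p_z}(w)\,\iota/n_z}+\Gamma\iota/n_z,\qquad\mathrm{Var}_{\hat p_z}(w)\le2\mathrm{Var}_{p_z}(w)+2\Gamma\iota/n_z.$$
Let $b_h=(\bar V_h(s_h)-p_z\bar W)^+$ with $z=z_h$. Splitting $\bar W=W^*+(\bar W-W^*)$ gives
$$b_h\le C\Big(\sqrt{\mathrm{Var}_{p_z}(W^*)\,\iota/n_z}+\sqrt{\Gamma\,\mathrm{Var}_{p_z}(\bar W-W^*)\,\iota/n_z}+\Gamma\iota/n_z\Big).\tag{9}$$

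*One episode.* Let $\sigma$ be the first step with $\sum_{h\le\sigma}1/n_{z_h}>1$, or $H+1$ if there is none. Put
$$u=\mathbb E\min\Big\{1,\sum_h1/n_{z_h}\Big\},\qquad\bar b=\mathbb E\sum_{h<\sigma}b_h.$$
Both $\mathbb P(\sigma\le H)$ and $\mathbb E\sum_{h<\sigma}1/n_{z_h}$ are at most $u$. By optimism and telescoping, the regret of the episode is at most $\bar b+u$.

Suppose an adapted process $Z_h\in[0,1]$ satisfies $Z_h\le c_h+\mathbb E_hZ_{h+1}$ with $c_h\ge0$. Telescoping $Z_h^2$ gives
$$\mathbb E\sum_{h<\sigma}\mathrm{Var}_h(Z_{h+1})\le\mathbb EZ_\sigma^2+2\,\mathbb E\sum_{h<\sigma}c_h.$$
Apply this to $Z_h=1-\sum_{t<h}r_t-V_h^*(s_h)$ with $c_h=0$, and to $Z_h=(\bar V_h-V_h^*)(s_h)$ with $c_h=b_h$. Averaging over the machine's move can only reduce variance. So the two variances in (9) have expected sums over $h<\sigma$ of at most $1$ and $u+2\bar b$. The Cauchy–Schwarz inequality now gives
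$$\bar b\le C\Big(\sqrt{\iota u}+\sqrt{\Gamma\iota u(u+2\bar b)}+\Gamma\iota u\Big),$$
and hence $\bar b\le C(\sqrt{\iota u}+\Gamma\iota u)$.

*Summation.* If $z$ is played $x$ times in an episode and $n_z\ge1$, then $\min\{1,x/n_z\}\le\log_2(1+x/n_z)$. Therefore the expectations of $u$ sum over the episodes to at most $OA(1+\log_2T)$. Applying the Cauchy–Schwarz inequality over episodes and multiplying by $H$ completes the proof. ∎

## Appendix D. Proof of the Lower Bounds

### D.1 The instances

Assume for now that $A\ge2^{12}$, and put $B=A-3$. The parameters are powers of two $M\ge4$ and $L\ge1$, an integer $j\ge0$, and numbers $\lambda\in[2\kappa,1/4]$ and $\gamma\in(0,1/4]$. Put
$$d=2^{j+1}-1,\qquad N=L^2/\lambda,\qquad\delta=\gamma/L,$$
and require $dN\le H/16$.

**The environment.** An observation $(i,t)$ consists of a site $i\in\mathbb Z_M$ and a level $t\in\{0,\dots,j\}$. The actions are one *rest*, two *jumps* and $B$ *arms*.

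- Resting leaves the observation unchanged.
- The two jumps lead to $(2i,0)$ and $(2i+1,0)$.
- At a level $t<j$, every arm leads to $(i,t+1)$ or $(i,0)$, each with probability $1/2$.
- At level $j$, playing arm $a$ is called a *pull*. It leads to $(i\pm1,0)$ with probability $\lambda(1\pm\delta\theta_{i,a})$, and to $(i,0)$ otherwise.

The unknown $\theta_{i,a}$ are independent Bernoulli variables with mean $1/B$. Call $(i,a)$ *good* if $\theta_{i,a}=1$.

All nonzero probabilities are at least $\kappa$. Any site is reached in $\log_2M$ jumps, and climbing from level $0$ to level $j$ takes $d-1$ expected steps. So the diameter is at most $\log_2M+d$.

**The machine.** The machine tracks a position $x$ modulo $\max\{M,2L\}$, with $x\equiv i\pmod M$, by storing $\lfloor x/M\rfloor$. An episode starts at level $0$, with $x$ a uniformly random odd multiple of $L$. Let $y$ be the displacement from the start. While $|y|<L$, it equals $(x\bmod2L)-L$.

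The *walk* ends when $y$ reaches $\pm L$ or the agent jumps. A jump during the walk sets $y=-L$. The machine then enters one of two absorbing states that record $y=\pm L$. It is deterministic and has $\max\{1,2L/M\}+2$ states.

Call a step *paid* if the walk has already ended and the agent does not rest. The reward is
$$r_h=\frac34+\frac{y_h}{4L}-\frac12\,\mathbb 1\{\text{step }h\text{ is paid}\}\in[0,1].$$
A pull made before the walk ends is a *walk pull*. A walk pull of a good arm increases $y/(4L)$ by $\gamma/(2N)$ in expectation, and no other step increases it in expectation. So every policy has expected return at most
$$\frac34H+\frac{\gamma H}{2N}\,\mathbb E[\text{good walk pulls}]-\frac12\,\mathbb E[\text{paid steps}].\tag{10}$$

### D.2 Three lemmas

**Lemma 3.** Fix $\theta$ and any policy.

(a) From any point of an episode, the expected number of remaining walk pulls is at most $N$. The expected number at a given site is at most $\max\{2N/L,\,4N/M\}$. Before the initial state is drawn, the latter number is at most $4N/M$.

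(b) The expected number of pulls in an episode is at most $H/d$. The expected number after the walk has ended is at most $\mathbb E[\text{paid steps}]/d$.

*Proof.* (a) For this argument, let a jump leave $y$ unchanged. A walk pull increases $y^2$ in expectation by $2\lambda+4y\lambda\delta\theta_{i,a}$, which lies in $[\lambda,3\lambda]$. Since $y^2\le L^2$, the first claim follows.

Fix $y_0$. A walk pull increases $|y-y_0|$ in expectation by $2\lambda$ if $y=y_0$, and by at least $-2\lambda\delta$ otherwise. So the expected number of walk pulls at $y_0$ is at most
$$\frac{2L+2\lambda\delta N}{2\lambda}\le\frac{2N}{L}.$$
If $2L\ge M$, a site corresponds to at most $2L/M$ values of $y$ in $(-L,L)$. If $2L<M$, it corresponds to at most one, and it is within range of the random start with probability at most $2L/M$.

(b) Give level $t$ the potential $2^{t+1}-2\ge0$. The potential is zero at the start of the episode and when the walk ends. Resting leaves it unchanged, and a pull changes it by $1-d$. Any other step increases it by at most $1$ in expectation. Summing these changes proves both claims. ∎

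**Lemma 4.** Averaged over $\theta$ and the initial state, the optimal value is at least $\frac34H+\gamma H/512$.

*Proof.* Consider the policy that plays arms until the walk ends, choosing a good arm whenever the site has one, and then rests. For the analysis, extend its sequence of pulls indefinitely. Let $n=\lceil N/32\rceil$. For $k\le n$, we bound three probabilities concerning the $k$-th pull.

- By the drift of $y^2$, the walk has ended before this pull with probability at most $3\lambda(n-1)/L^2\le3/32$.
- Each pull takes $d$ expected steps. So this pull occurs after step $H/2$ with probability at most $2nd/H\le1/8$.
- If $\delta$ were zero, the sites visited would be independent of $\theta$, and the site of this pull would have a good arm with probability at least $1-1/e$. The first $n-1$ pulls have Kullback–Leibler divergence at most $2\lambda\delta^2(n-1)\le1/256$ from that case. By Pinsker's inequality, the probability is at least $0.58$.

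So the $k$-th pull is a good walk pull made by step $H/2$ with probability at least $1/4$. The expected number of such pulls is at least $N/128$. Each adds $\gamma/(2N)$ in expectation to at least $H/2$ later rewards, and no step is paid. ∎

Now fix a learner and work under the joint law of $\theta$ and the data. The posterior of $\theta$ is a product measure. Let $\beta_{i,a}$ be the posterior probability that $(i,a)$ is good. Call $(i,a)$ *flagged* from the first time that $\beta_{i,a}>2/B$.

**Lemma 5.** At any bounded stopping time,
$$\mathbb E[\text{number of flagged good pairs}]\le\frac{24\gamma^2}{BN}\,\mathbb E[\text{number of pulls}].$$

*Proof.* The process $\beta=\beta_{i,a}$ is a martingale that starts at $1/B$ and moves only when $(i,a)$ is pulled. Such a pull changes it by $\pm\beta(1-\beta)\delta/(1\pm\delta\beta)$ with probability $\lambda(1\pm\delta\beta)$. Its conditional variance is therefore at most $3\lambda\delta^2\beta^2$.

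Stop the process when it is flagged, and let $\beta^\dagger$ be its final value. Then
$$\mathbb E(B\beta^\dagger-1)^2\le12\lambda\delta^2\,\mathbb E[\text{pulls of }(i,a)].$$
Since $v\le2(v-1)^2$ for $v\ge2$,
$$\mathbb P(\text{flagged and good})=\mathbb E\big[\beta^\dagger\,\mathbb 1\{\text{flagged}\}\big]\le\frac2B\,\mathbb E(B\beta^\dagger-1)^2.$$
Sum over $(i,a)$ and use $\lambda\delta^2=\gamma^2/N$. ∎

### D.3 Proof of Theorem 2

**The learner's return.** Let $P$ be the expected number of paid steps in all $K$ episodes. By Lemma 3, the expected number of pulls is at most $KN+P/d$.

An unflagged pair is good with posterior probability at most $2/B$. So unflagged pairs contribute at most $2KN/B$ good walk pulls in expectation. By Lemma 3(a), a good pair contributes at most $4N(K/M+1/L)$ walk pulls in expectation after it is flagged.

Put $\psi=(K/M+1/L)/B$. By (10) and Lemma 5, the learner's expected total return is at most
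$$\frac34T+\frac{\gamma T}{B}+48\gamma^3\psi\Big(T+\frac{HP}{dN}\Big)-\frac P2.$$
Choose
$$\gamma=c\min\Big\{1,\ \psi^{-1/2},\ \Big(\frac{dN}{H\psi}\Big)^{1/3}\Big\},$$
with $c$ small enough that $\gamma\le1/4$, $48\gamma^2\psi\le2^{-11}$ and $96\gamma^3\psi H\le dN$. The coefficient of $P$ is then nonpositive. Since $B\ge2^{11}$, the return is at most $\frac34T+\gamma T/1024$. By Lemma 4, the regret averaged over $\theta$ is at least $\gamma T/1024$.

**Choice of parameters.** Start with the following values:

- $M$ is the largest power of two that is at most $O/\log_2D$;
- $j$ is the largest integer with $d\le D/2$;
- $L$ is the largest power of two with $2L\le M(Q-2)$;
- $\lambda=2\kappa$.

These respect the limits on the observations, the diameter and the machine states. They satisfy
$$2L\ge M,\qquad cDM^2Q^2/\kappa\le dN\le\Lambda/16.\tag{11}$$

If $dN\le H/16$, keep these values. Then $\psi\le3K/(MB)$.

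Otherwise, repeatedly lower $j$ by one, halve $L$, or increase $\lambda$ by a factor of at most two, within the allowed ranges, until $dN\le H/16$. This is possible for $H\ge64$, because the least value of $dN$ is $4$. Each move divides $dN$ by at most three, so at the end $dN\ge H/48$. Since $\psi\le K/(MB)+1$, we get $\gamma\ge c\min\{1,\sqrt{MB/K}\}$.

In both cases the regret is at least
$$c\min\Big\{T,\ \sqrt{HMAT},\ \big(DM^3AQ^2/\kappa\big)^{1/3}T^{2/3}\Big\},\qquad\text{where }M\ge\frac{O}{2\log_2D}.\tag{12}$$

**Few actions.** If $2\le A<2^{12}$, build the instance with $2^{12}$ actions, at most $O/2^{12}$ observations, diameter at most $D/36$ and horizon $\lfloor H/12\rfloor$. Replace each observation by a binary tree with $2^{12}-1$ nodes, so that an action is spelled out by twelve binary choices. The machine moves and pays only on the twelfth choice.

The new diameter is at most $12(D/36+2)\le D$. The added steps carry no reward and no information. So (12) holds with a smaller constant.

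**The term $H$.** Take two observations and two actions. One action switches the observation and the other keeps it, and the learner does not know which is which. A three-state machine pays $1$ at every step if the first transition of the episode was a switch, and $0$ otherwise. In one of the two environments, the first episode has expected regret at least $H/2$.

Taking the larger of $H/2$ and (12) proves the theorem. ∎

### D.4 Proof of Theorem 4(b)

Since $H\ge\Lambda$, the parameters in (11) satisfy $dN\le H/16$. After the $K$ exploration episodes, run the returned policy in a test episode, and apply Lemma 5 when its walk or the episode ends.

By Lemma 3, the expected number of pulls up to that time is at most $T/d+N$. Each flagged good pair contributes at most $4N/M$ walk pulls to the test episode in expectation. By (10), the expected test return is at most
$$\frac34H+\frac{\gamma H}{B}+\frac{48\gamma^3H}{BM}\Big(1+\frac{T}{dN}\Big).$$
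Take $\gamma=2048\epsilon$. By Lemma 4, an expected suboptimality of at most $\epsilon H$ forces
$$\frac{48\gamma^2}{BM}\Big(1+\frac T{dN}\Big)>2^{-11}.$$
For $\epsilon\le c$, this gives $T\ge c\,dNBM/\epsilon^2$. Substituting (11) and $M\ge O/(2\log_2D)$ proves the bound for $A\ge2^{12}$. The binary-tree reduction of Section D.3 handles smaller $A$. In both cases the machine does not depend on $\theta$, so it may be given to the learner in advance. ∎
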